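# Supporting Lines in the Pooling Problem – a Short Proof that the Uncapacitated One-Pool, One-Quality Case is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the standard pooling problem with one pool, one quality, fixed demands, no bounds on feed availability or pool capacity, and any number of inputs, outputs and bypass arcs. A theorem of Baltean-Lugojan and Misener states that it is solvable in strongly-polynomial time. We give a short proof. Feeds are points in the concentration–cost plane, and one supporting line certifies the cheapest blend for each output. This certificate remains valid until the pool crosses one of linearly many fixed lines. For rational data with $I$ inputs, $H$ bypass arcs and $J$ outputs, the optimal profit is therefore a piecewise rational function of the pool concentration with at most $4N$ rational breakpoints, where $N=I+H+J$. An exact optimum, in algebraic form, is found with $O(N^2+NJ^7)$ arithmetic operations.

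**Keywords** Standard pooling problem · Convex hull · Piecewise structure · Sparsity · Strongly-polynomial algorithms

## 1 Introduction

The pooling problem asks for the most profitable way to blend feeds into products when some of the material is first mixed in shared tanks. It goes back to Haverly [13] and arises in refining, mining and water treatment. It is strongly NP-hard with a single pool [1], and also with a single quality [11]. Without bypass arcs, the single-pool problem is polynomially solvable once the number of qualities, outputs or inputs is bounded [1, 6, 11, 12]. These results do not cover bypass arcs, since the usual way of removing such an arc adds a pool.

Baltean-Lugojan and Misener [3] allow bypass arcs. They restrict to one quality, fix the demands, and drop the availability and capacity constraints. Their main result [3, Corollary 4.5] is that the one-pool problem, which is still non-convex, is then solvable in strongly-polynomial time. Their bound is

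$$O\big((I^3+H^3)J+IH^2(T+J)\big), \tag{1}$$

where $T$ is the cost of the Lenstra–Lenstra–Lovász algorithm [14] on a polynomial of degree up to $2J$. Their estimate of $T$ is of order $J^{12}$ plus a term depending on the size of the coefficients. We know of no other proof of the theorem.

Most of the work in [3] goes into a dominance order on sets of active feeds. Pairs are compared with pairs, triples and larger sets, first for pool inputs and then for bypass feeds. Mixed sets follow, and the points where one overtakes another are found from quadratic equations.

The proof given here never compares two active sets. Two elementary lemmas replace the dominance analysis. Lemma 3.2.2 certifies an optimal blend by a line, and Lemma 3.3.2 shows that the certificate persists as the pool moves. Ties and collinear data need no separate treatment. The resulting operation count is within (1) and does not depend on the size of the data.

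Several ideas come from earlier work. The parametrization by pool concentration, the decomposition over outputs, the form of the pieces and the search for stationary points are all from [3]. Greenberg [10] applied computational geometry to pooling, and Boland et al. [6] partitioned the possible pool compositions by hyperplanes. Our certificates are linear programming duality drawn in the plane, and following a certificate as the data vary is the basic idea of parametric programming [9]. Where [3] calls a factoring algorithm, we use classical sign determination for polynomials in one variable [5, 7, 18].

Section 2 states the model. Section 3 treats one output and contains the two lemmas. Section 4 proves the main result, Theorem 4.4. Section 5 recovers the companion result of [3] for several pools and one output, and Section 6 concludes. Appendix A covers the exact arithmetic.

## 2 The one-pool $p$-formulation and its assumptions

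Table 1 lists the notation. A feed is called an *input* when it supplies the pool and a *direct* when it supplies an output along a bypass arc. The same feed may play both roles.

Table 1: Notation

| Type | Notation | Description |
|---|---|---|
| Sets | $X$, $Z_j$ | Inputs; directs of output $j\in\{1,\dots,J\}$ |
| Sizes | $I$, $H$, $N$ | $I=\lvert X\rvert\ge1$, $H=\sum_j\lvert Z_j\rvert$, $N=I+H+J$ |
| Variables | $x_i$, $y_j$, $z_{ij}$ | Input–pool, pool–output and bypass flows |
| | $p$ | Pool concentration |
| Parameters | $C_i$, $\gamma_i$ | Concentration and unit cost of feed $i$ |
| | $d_j$, $D_j$ | Unit revenue and demand of output $j$ |
| | $P_j^L\le P_j^U$ | Concentration bounds of output $j$ |

**Assumption 2.1** There is one quality, the demands $D_j>0$ are fixed, and feed availability and pool capacity are unconstrained. All data are rational.

These are the hypotheses of [3, Corollary 4.5], except that we do not assume feasibility. With one pool the problem is

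$$
\begin{aligned}
\max_{x,y,z\ge0,\ p}\quad & \sum_j d_jD_j-\sum_{i\in X}\gamma_ix_i-\sum_j\sum_{i\in Z_j}\gamma_iz_{ij}\\
\text{s.t.}\quad & \sum_{i\in X}x_i=\sum_j y_j,\qquad \sum_{i\in X}C_ix_i=p\sum_j y_j,\\
& y_j+\sum_{i\in Z_j}z_{ij}=D_j\quad\forall j,\\
& P_j^LD_j\le p\,y_j+\sum_{i\in Z_j}C_iz_{ij}\le P_j^UD_j\quad\forall j.
\end{aligned}\tag{P}
$$

We restrict $p$ to $\Pi=[\min_{i\in X}C_i,\max_{i\in X}C_i]$. This is forced if the pool carries flow, and $p$ is irrelevant otherwise. The feasible set is then compact.

Problem (P) joins every output to the pool. This loses nothing: any other output shares no variable or constraint with the rest of the network, so Lemma 3.2.2 solves it separately after one sort.

**Remark 2.2** (*Meaning of an exact solution*) By *strongly polynomial* we mean that the number of arithmetic operations and comparisons is polynomial in the size of the network, and that all numbers have bit length polynomial in that of the data. The optimal $p$ can be irrational (Example 4.5). We specify it by a nonzero integer polynomial that vanishes at $p$, together with the *rank* of $p$ among its distinct real roots. The flows and the profit are given as rational functions of $p$.

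**Definition 2.3** (*Points and lower hulls*) Feed $i$ is identified with the point $(C_i,\gamma_i)$, and any point of the plane is written $v=(C_v,\gamma_v)$. For a finite nonempty set $S$ of points, the *lower hull* is the graph of the convex piecewise-linear function
$$C\mapsto\min\{\gamma:(C,\gamma)\in\operatorname{conv}S\}.$$
Its *edges* are its maximal segments. Its *vertices* are its endpoints and corners, and they belong to $S$.

A blend is a convex combination of points, and its height is its unit cost. Once $S$ is sorted by concentration, the lower hull is found in $O(|S|)$ operations [2].

## 3 Instance I+H-1-1: One Pool and a Single Output

This section studies one output and omits the index $j$. Section 3.1 replaces the inputs by a single point depending on $p$. Section 3.2 finds the best blend of fixed points, and Section 3.3 lets the pool's point move. Throughout, *the strip* is the set $[P^L,P^U]\times\mathbb R$ of acceptable blends.

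### 3.1 Inputs: The Pool as a Point

Let $g:\Pi\to\mathbb R$ be the function whose graph is the lower hull of $X$. We call $u(p)=(p,g(p))$ the *pool point*.

**Lemma 3.1.1** (*Cost of filling the pool*) For $p\in\Pi$ and $Y\ge0$, the least cost of flows $x\ge0$ with $\sum_i x_i=Y$ and $\sum_i C_ix_i=pY$ is $g(p)Y$. It is attained with at most two inputs.

*Proof* The case $Y=0$ is trivial. Otherwise the weights $x_i/Y$ define a point of $\operatorname{conv}X$ with concentration $p$, whose height is at least $g(p)$. For equality, write $u(p)$ as a vertex or as a convex combination of the two ends of an edge. ∎

### 3.2 Directs: Blending Fixed Points

Let $S$ be a finite nonempty set of points supplying the output. A cheapest acceptable blend is a lowest point of $\operatorname{conv}S$ in the strip.

**Definition 3.2.1** (*Certificate*) A *certificate* for $S$ consists of one or two points of $S$ and a line $\ell$ through them, such that no point of $S$ lies below $\ell$ and one of the following holds:

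- (a) $\ell$ is the horizontal line through $v$, where $P^L\le C_v\le P^U$;
- (b) $\ell$ is the line $vw$, where $\gamma_v\le\gamma_w$ and $C_v<P^L\le C_w$;
- (c) $\ell$ is the line $vw$, where $\gamma_v\le\gamma_w$ and $C_w\le P^U<C_v$.

Its *blend* is $v$ in case (a). Otherwise it is the point of the segment $vw$ with concentration $P$, where $P=P^L$ in case (b) and $P=P^U$ in case (c).

**Lemma 3.2.2** (*Optimal blends*) The blend of any certificate is a lowest point of $\operatorname{conv}S$ in the strip. If $\operatorname{conv}S$ meets the strip, then a certificate exists. For sorted $S$, one finds a certificate or detects that there is none in $O(|S|)$ operations.

*Proof* The blend belongs to $\operatorname{conv}S$. By the sign of the slope of $\ell$, it is a lowest point of $\ell$ in the strip. No point of $\operatorname{conv}S$ lies below $\ell$, so the first claim follows.

Suppose that $\operatorname{conv}S$ meets the strip, and let $s$ be a lowest point of $S$. If $s$ is in the strip, it gives (a). If $C_s<P^L$, the lower hull has an edge $vw$ with $C_v<P^L\le C_w$. The hull is convex and has its minimum at $s$, so it is nondecreasing to the right of $s$. Hence $\gamma_v\le\gamma_w$, which gives (b). The case $C_s>P^U$ is the mirror image and gives (c). All of this can be read off the lower hull. ∎

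### 3.3 Inputs and Directs: Moving the Pool Point

Let $h(p)$ be the least height of a point of $\operatorname{conv}(Z\cup\{u(p)\})$ in the strip, with $h(p)=+\infty$ if there is no such point. The pool point counts as a separate supplier even when it coincides with a direct.

Every direct lies on or vertically above the lower hull of $Z$, so keeping only the vertices of that hull does not change $h$. We may therefore assume that $Z$, ordered by concentration, is a strictly convex chain, possibly empty.

**Definition 3.3.1** (*Critical lines*) The *critical lines* of the output are:

- the two vertical lines bounding the strip;
- the horizontal line through each point of $Z$;
- the line through each two consecutive points of $Z$.

There are at most $2|Z|+2$ of them. Two points have *the same position* if, for every critical line, they both lie on it or both lie strictly on the same side of it.

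**Lemma 3.3.2** (*Certificates persist*) If $u$ and $u'$ have the same position, then replacing $u$ by $u'$ turns a certificate for $Z\cup\{u\}$ into a certificate of the same type for $Z\cup\{u'\}$.

*Proof* The vertical critical lines preserve all comparisons of $C_u$ with $P^L$ and $P^U$. The horizontal ones preserve all comparisons of $\gamma_u$ with the costs of directs. This settles type (a). For types (b) and (c), it remains to check that no point falls below the line $vw$.

If $v,w\in Z$, they are consecutive, because a point of the chain between them would lie below $vw$. So $vw$ is critical. Since $u$ is not below it, neither is $u'$.

Otherwise $\{v,w\}=\{u,q\}$ with $q\in Z$. By the inequalities in (b) or (c), the numbers $C_u-C_q$ and $C_{u'}-C_q$ have the same nonzero sign. The signed height of a point $r$ above the line $uq$ is

$$\frac{\det(u-q,\ r-q)}{C_u-C_q}. \tag{2}$$

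If $r$ is a neighbour of $q$ in the chain, then the line $qr$ is critical, so the numerator also keeps its sign when $u'$ replaces $u$. Thus no neighbour of $q$ lies below the line $u'q$. By convexity of the chain, no point of $Z$ does. ∎

A finite set of *breakpoints* in $\Pi$ that includes the ends of $\Pi$ divides it into *pieces*. These are the breakpoints themselves and the open intervals between consecutive ones.

**Theorem 3.3.3** (*Piecewise structure for one output*) Under Assumption 2.1, there is a set of breakpoints, consisting of the vertex concentrations of the lower hull of $X$ and at most $4|Z|+4$ further rational numbers, with the following property. On each piece, either $h\equiv+\infty$ or $h$ is given by one formula

$$h(p)=a+bp\qquad\text{or}\qquad h(p)=a+\frac{b}{p-C_q}, \tag{3}$$

where $a,b\in\mathbb Q$, $q\in Z$, and $C_q$ lies outside the piece. On each piece where $h$ is finite, it is attained by a fixed set of at most two suppliers, whose shares are rational functions of $p$. Given the lower hulls, all of this is computed in $O((I+|Z|)(|Z|+1))$ operations.

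*Proof* Add a breakpoint wherever a critical line meets an edge of the lower hull of $X$ without containing that edge. By convexity, a line meets this hull in at most two points or in exactly one edge. So each critical line adds at most two breakpoints.

As $p$ ranges over a piece, $g$ is affine and $u(p)$ keeps the same position. By Lemmas 3.2.2 and 3.3.2, either no $p$ in the piece is feasible, or one choice of certificate serves the whole piece.

If the certificate uses only directs, then $h$ is constant. If it uses only the pool point, then $h=g$. If it uses the pool point and a direct $q$, then $p\ne C_q$ throughout the piece, and the pool's share is $(P-C_q)/(p-C_q)$. Writing $g(p)=g_0+g_1p$, we get

$$h(p)=\gamma_q+\frac{P-C_q}{p-C_q}\big(g(p)-\gamma_q\big)=\gamma_q+g_1(P-C_q)+\frac{(P-C_q)(g_0+g_1C_q-\gamma_q)}{p-C_q}.$$

For the operation count, intersect each critical line with each edge and merge the new breakpoints into order. Then apply Lemma 3.2.2 at one point of each of the $O(I+|Z|)$ pieces, at a cost of $O(|Z|+1)$ each. ∎

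Each function in (3) is monotone on its piece, and is convex or concave there. This recovers the structure described in [3, Theorem 3.3.8].

## 4 Instance I+H-1-J: One Pool and Many Outputs

Theorem 4.1 separates the outputs, and Corollary 4.2 adds up their formulas. Theorem 4.4 then maximizes the sum. Let $h_j$ be the function of Section 3.3 for output $j$. Let $f^*(p)$ be the optimal value of (P) for fixed $p\in\Pi$, with $f^*(p)=-\infty$ if that $p$ is infeasible.

**Theorem 4.1** (*Separation of the outputs; cf. [3, Theorem 4.1]*) For every $p\in\Pi$,

$$f^*(p)=\sum_j D_j\big(d_j-h_j(p)\big).$$

*Proof* The only constraints on $x\ge0$ are the two pool balances. By Lemma 3.1.1, optimizing over $x$ removes them and charges $g(p)$ per unit of each $y_j$. The remaining problem splits by output. Output $j$ chooses convex weights $y_j/D_j$ and $z_{ij}/D_j$ on $Z_j\cup\{u(p)\}$. The resulting point must lie in its strip, and the cost is $D_j$ times its height. ∎

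**Corollary 4.2** (*Piecewise structure for many outputs*) Under Assumption 2.1, $O(N^2)$ operations yield at most $4N$ rational breakpoints and, for each piece, either the information that $f^*\equiv-\infty$ there or a formula

$$f^*(p)=a+bp+\sum_{k=1}^{m}\frac{e_k}{p-c_k},\qquad 0\le m\le J. \tag{4}$$

All coefficients are rational, the $e_k$ are nonzero, and the $c_k$ are distinct and lie outside the piece.

*Proof* The union over all outputs of the breakpoints in Theorem 3.3.3 has at most $I+4H+4J$ elements. On each piece, substitute (3) into Theorem 4.1, merge terms with the same pole and delete zero terms. Sorting the feeds and breakpoints and finding the hulls costs $O(N\log N)$. Theorem 3.3.3 costs $\sum_jO(N(|Z_j|+1))=O(N^2)$, and the summation costs $O(N)$ per piece. ∎

To choose among stationary points exactly, we need a routine statement about polynomials in one variable.

**Lemma 4.3** (*Exact arithmetic*) Let all polynomials below have integer coefficients and degree at most $n$, and let roots be specified by rank.

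- (i) For $W\not\equiv0$, the real roots of $W$ in a rational open interval can be listed in $O(n^5)$ operations.
- (ii) For $\nu=1,2$, let $\alpha_\nu$ be a real root of $W_\nu\not\equiv0$. Let $A_\nu$ and $B_\nu$ have no common complex root, and let $B_\nu(\alpha_\nu)\ne0$. Then the two numbers $t_\nu=A_\nu(\alpha_\nu)/B_\nu(\alpha_\nu)$ can be compared in $O(n^6)$ operations.

In both cases the bit lengths stay polynomial.

*Proof* See Appendix A. ∎

**Theorem 4.4** (*Strongly-polynomial solvability*) Under Assumption 2.1, there is a strongly-polynomial algorithm that uses

$$O(N^2+NJ^7)$$

operations and either finds an optimal solution of (P), in the sense of Remark 2.2, or reports that (P) is infeasible. In the solution found, $p$ has algebraic degree at most $2J$ and at most two inputs feed the pool. Each output draws on at most two suppliers among the pool and its directs.

*Proof* Apply Corollary 4.2 and discard the pieces on which $f^*\equiv-\infty$. If none remains, then (P) is infeasible.

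On each remaining piece, write (4) as $A/B$ with integer polynomials, where $B$ is a constant multiple of $\prod_k(p-c_k)$. Every $c_k$ is a pole of (4), so $A$ and $B$ have no common root. Put $W=A'B-AB'$. Since $\deg B\le J$ and $\deg A\le J+1$, all three polynomials have degree at most $2J$.

Define the *candidates* of each remaining piece as follows. A breakpoint is its own candidate. The candidates of an open interval are its midpoint and, if $W\not\equiv0$, the roots of $W$ in it.

Some candidate is optimal. Indeed, the feasible set of (P) is compact, so $f^*$ attains its maximum at some $p^*$. If $p^*$ is not a breakpoint, it lies in an open piece and $W(p^*)=0$. Then either $p^*$ is a candidate, or $W\equiv0$ and the midpoint has the same value.

There are $O(NJ)$ candidates. Regarding the rational ones as roots of linear polynomials, Lemma 4.3 with $n=2J$ lists them and selects the best in $O(NJ^7)$ operations. The certificates of its piece give $y$ and $z$, and Lemma 3.1.1 gives $x$. These flows are rational functions of $p$ with the stated sparsity.

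Finally, each breakpoint and each coefficient in (3) comes from the data by a bounded number of arithmetic operations. Putting $O(J)$ such terms over a common denominator gives $A$, $B$ and $W$ with coefficients of polynomial bit length. Lemma 4.3 bounds all later numbers. ∎

**Example 4.5** (*An irrational optimum*) Take the inputs $(1,3)$ and $(2,4)$, so that $g(p)=p+2$ on $\Pi=[1,2]$. Take two outputs, each with demand $1$ and bounds $[1,2]$. The first has no directs, so $h_1(p)=p+2$. The second has the direct $(0,0)$, and a certificate of type (b) gives $h_2(p)=(p+2)/p$. The total cost $3+p+2/p$ has its unique minimum at $p=\sqrt2$. Algebraic numbers are therefore unavoidable.

**Remark 4.6** (*Comparison with the original bound*) Let $H\ge1$. Whether $H$ in (1) is read as the number of bypass arcs or of bypass feeds, we have $N\le I+HJ+J$. The count in Theorem 4.4 is thus $O(I^2+H^2J^2+IHJ^8)$, which is within (1).

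**Remark 4.7** (*Demand intervals*) Theorem 4.4 remains true if each $D_j$ is a variable in a bounded rational interval $[D_j^L,D_j^U]$ with $D_j^L\ge0$, the other hypotheses being unchanged.

Theorem 4.1 holds for every choice of demands, where an output with $D_j=0$ contributes $0$. So it is optimal to take $D_j=D_j^U$ when $h_j(p)\le d_j$ and $D_j=D_j^L$ otherwise. Enlarge the critical lines of output $j$ by the horizontal line at height $d_j$. Add also the lines joining each $q\in Z_j$ to those of the points $(P_j^L,d_j)$ and $(P_j^U,d_j)$ that differ from $q$.

The sign of $d_j-h_j$ is now constant on each piece. This is immediate when $h_j$ is constant or equals $g$. In the remaining case $d_j-h_j$ is expression (2) with $r=(P,d_j)$. Hence the optimal demands can be taken constant on each of $O(N)$ pieces, formula (4) still holds, and the proof of Theorem 4.4 applies as written.

This covers the instances of Haverly [13], whose demands are upper limits. It also shows that, unless P = NP, demand intervals alone do not cause the NP-hardness suggested in [3, Remark 4.6].

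## 5 Instance I+H-L-1: Many Pools and a Single Output

We now allow any number of pools, each with its own concentration and its own two balance equations, but only one output. Lemma 3.2.2 alone gives the sparsity and complexity conclusions of [3, Theorem 5.2 and Corollary 5.4].

**Corollary 5.1** (*One output*) Under Assumption 2.1, a standard pooling network with one output and $n\ge2$ arcs is solved, or found infeasible, in $O(n\log n)$ operations. If it is feasible, some optimal solution uses at most two feeds and at most two pools.

*Proof* Let $S$ be the set of feeds with a path to the output. Other feeds carry no flow, and the problem is infeasible if $S$ is empty. In a feasible solution, let $\lambda_iD$ be the total flow leaving feed $i$. Summing the pool balances shows that $\sum_i\lambda_i=1$. It also shows that the product's concentration and unit cost form the point $\sum_i\lambda_i(C_i,\gamma_i)$, which therefore lies in $\operatorname{conv}S$ and in the strip.

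Conversely, any such combination is realized by sending each feed along one path and giving each pool the mean concentration of its inflow. Sort $S$ and apply Lemma 3.2.2. The optimal blend uses at most two feeds, and hence at most two paths. ∎

## 6 Concluding remarks

With one quality and no availability or capacity constraints, a single pool acts as one extra feed moving along a convex curve. Each output needs to know only how that feed lies relative to a short list of lines. This accounts for the sparse solutions and the piecewise structure found in [3], and it reduces the non-convex problem to linearly many problems in one variable.

The argument depends on these restrictions. Availability or capacity bounds couple the outputs even when $p$ is fixed, while further qualities or shared pools add parameters. We make no complexity claim for those cases.

## A Proof of Lemma 4.3

The lemma is a standard kind of computation with real algebraic numbers; see [15] for related algorithms. We derive it from two published facts.

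**Fact A.1** (*Sign determination* [18], [4, Sections 10.3–10.4]) Let $W\not\equiv0$ and $V$ be integer polynomials in one variable of degree at most $n$. The signs of $V$ at the distinct real roots of $W$, listed in increasing order of the roots, can be computed in $O(n^5)$ operations on numbers of polynomial bit length.

The exponent is generous; see [16] for a sharper operation count.

**Fact A.2** (*Thom's lemma* [7], [4, Section 2.1], [17, Section 2.2]) Let $t_1,t_2$ be real roots of a nonzero real polynomial $R$. If every derivative of $R$ has the same sign at $t_1$ as at $t_2$, then $t_1=t_2$. Otherwise, let $k$ be the largest order at which the signs differ. Then $R^{(k+1)}$ has the same nonzero sign $\sigma$ at both points, and
$$t_1<t_2\iff\sigma\operatorname{sgn}R^{(k)}(t_1)<\sigma\operatorname{sgn}R^{(k)}(t_2).$$

*Proof of Lemma 4.3* (i) For the interval $(a,b)$, apply Fact A.1 to $p-a$ and $p-b$, each multiplied by its positive denominator.

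(ii) Let $R_\nu(t)$ be the resultant with respect to $p$ of $W_\nu(p)$ and $tB_\nu(p)-A_\nu(p)$. It is an integer polynomial, and up to a nonzero constant it equals

$$\prod_{\xi}\big(tB_\nu(\xi)-A_\nu(\xi)\big),$$

where $\xi$ runs over the complex roots of $W_\nu$ with multiplicity. No factor vanishes identically, and the factor with $\xi=\alpha_\nu$ vanishes at $t_\nu$. Hence $R=R_1R_2$ is nonzero, has degree at most $2n$, and has both $t_1$ and $t_2$ as roots. Each $R_\nu$ is a Sylvester determinant of order at most $2n$. Evaluating it at $n+1$ integers by fraction-free elimination [8] and interpolating takes $O(n^4)$ operations.

By Fact A.2, it suffices to find the sign of $R^{(k)}(t_\nu)$ for $1\le k\le2n$ and $\nu=1,2$. This is the sign at $\alpha_\nu$ of the integer polynomial

$$B_\nu^{2n}\,R^{(k)}(A_\nu/B_\nu),$$

which has degree at most $2n^2$ and is formed in $O(n^4)$ operations. Take its pseudo-remainder modulo $W_\nu$, using an even power of the leading coefficient of $W_\nu$ as the multiplier. This keeps the sign at $\alpha_\nu$ and brings the degree below $n$, so Fact A.1 applies.

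There are $O(n)$ such signs, for a total of $O(n^6)$ operations. Each is obtained from the data in a fixed number of stages, and each stage increases bit lengths at most polynomially. ∎
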